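# Limits of Learning Ordered Signatures from a Gap in Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

An ordered signature flags a packet that contains a given sequence of tokens in the given order. Learning such signatures is cryptographically hard. Venkataraman, Blum and Song suggested that signature generation may become feasible when there is a gap between exploits and normal traffic, and they studied this gap for unordered signatures. We ask how large the gap must be when order matters.

Suppose that packets have length at most $N$, and that no normal packet contains more than a fraction $d$ of the signature in order. The problem is governed by $R=\log_{1/d}N$. We show that ordered signatures can be learned under every distribution in time $N^{2^{O(R\log^2 2R)}}$. This is polynomial whenever $d\le N^{-\varepsilon}$, for any fixed $\varepsilon>0$. Under a cryptographic assumption the exponent must be $2^{\Omega(R)}$, so a polynomial gap is the threshold for polynomial time. The algorithm builds its attributes from other exploits, and we prove that no fixed polynomial-size set of attributes achieves an inverse-polynomial margin. Against an adversary who also orders the packets, a polynomial gap allows polylogarithmically many mistakes in quasi-polynomial time, whereas a constant gap still forces $N^{\Omega(1/\log\log N)}$ mistakes.

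## 1 Introduction

A signature generator has to learn from examples written by its opponent. The attacker must keep the few tokens that make an exploit work, but can fill the rest of the packet with misleading material. Venkataraman, Blum and Song [24] showed that this freedom forces every learning algorithm to make mistakes.

They also identified a possible way out. If a normal packet never contains more than a fraction $d$ of the critical tokens, the algorithm need not classify the packets in between. They called $d$ the *overlap-ratio*. When the signature is a conjunction of $n$ tokens, each hidden among $k$ look-alikes, their lower bound drops from $n\log k$ to $\log_{1/d}k$ for linear separators. This raises the question of when a gap actually makes signature generation possible.

Conjunctions are a mild test of this question, since Winnow [16] learns them efficiently with no gap at all. Polygraph [20] also generates *token-subsequence* signatures, in which the tokens must appear in order. For these the obstacle is much more serious: without a gap, learning them is cryptographically hard [5]. It is also unclear how a gap could help. A normal packet may contain every critical token many times, and an exploit may be almost identical to a normal packet. The direct approach, enumerating all sequences of $\lfloor dn\rfloor+1$ tokens, takes time exponential in $dn$.

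Our main result is that any polynomial gap removes this obstacle. If $d\le N^{-\varepsilon}$, ordered signatures can be learned in polynomial time from a training pool, whatever distribution the adversary uses to generate it. The same is true when the pool mixes up to $N$ different signatures. The degree of the polynomial is roughly exponential in $1/\varepsilon$, and under a cryptographic assumption it has to be.

We also analyze the mistake-bound model of [24], in which the adversary releases packets one at a time. For $d\le1/\log N$, the optimal number of mistakes lies between $\Omega(2^{\Omega(R)}\log N)$ and $2^{O(R(\log\log N)^2)}\log N$. Thus the quantity $\log_{1/d}$ of [24] reappears, now in the exponent.

Finally, the choice of representation matters here as it did in [24]. Even with a polynomial gap, a linear separator over attributes fixed in advance needs superpolynomially many attributes or has a superpolynomially small margin. Our polynomial-time algorithm avoids this limit by using a constant number of exploits to predict how the signature aligns with the next one.

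## 2 Definitions and Overview

### 2.1 Definitions

A *packet* is a sequence of at most $N$ tokens, from an alphabet of at most $N$ tokens. An *ordered signature* is a sequence $\sigma$ of $n$ tokens, where $2\le n\le N$. A packet $x$ *matches* $\sigma$ if $\sigma$ is a subsequence of $x$, not necessarily contiguous. The *overlap* of $x$ is

$$\mathrm{ov}(\sigma,x)=\mathrm{LCS}(\sigma,x)/n,$$

where LCS is the length of a longest common subsequence.

An *exploit* is a packet that matches the true signature. Given an overlap-ratio $d\in[1/N,1/2]$, a *normal* packet is one with overlap at most $d$. Throughout, logarithms are binary and

$$R=\log_{1/d}N.$$

### 2.2 Overview of Learning Framework

**The gap:** Every packet given to the algorithm is either an exploit or normal. We assume nothing else about its contents.

**Learning model:** In Section 4 the adversary chooses each packet after seeing the algorithm's earlier answers. In Section 5 the algorithm receives a training pool all at once. The algorithm knows $N$, $n$ and $d$, and all labels are correct.

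**Form of the hypothesis:** As in [24], the algorithm may use any classifier. It does not have to output an ordered signature.

**Adversary knowledge:** Both of our algorithms are deterministic, and the adversary may know everything about them.

## 3 Nested Alignments

This section develops the tool behind both algorithms. We assume here that $d=2^{-\Delta}$ for an integer $\Delta\ge24$. Appendix A.3 removes this assumption.

### 3.1 Motivation & Definitions

Describing where all $n$ tokens sit in an exploit takes many bits. We arrange this description in a tree, so that the part relevant to any one token is short. Set

$$\lambda=\lceil\log 4R\rceil,\qquad \eta=2^{-\lambda},\qquad B=\lceil16(\lambda+4)\log N\rceil .$$

**The tree:** Let $n_0=1$, and for $\ell\ge1$ let $g_\ell=\lfloor\eta n_{\ell-1}\rfloor$ and $n_\ell=2n_{\ell-1}+g_\ell$. Let $L$ be the largest index with $n_L\le n$, so $1\le L\le\log N$.

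Take a complete binary tree of height $L$ and a *shift* $\theta\in\{0,\dots,n-1\}$. The root owns positions $\theta+1,\dots,\theta+n_L$ of the doubled signature $\sigma\sigma$. A node of height $\ell$ gives its first $n_{\ell-1}$ positions to its left child and its last $n_{\ell-1}$ to its right child. The $g_\ell$ positions between them are unused. Each leaf $i$ owns one position, whose token we call $c_i$.

**Actions:** Pad the packet $x$ with blanks to length $N$ and consider $xx$. The root receives the real interval $(0,2N]$. An *action* at an internal node consists of a *precision* $b\ge0$ and three integers $0\le j_0\le j_1\le j_2\le2^b$. If the node has interval $(p,q]$, put $p_r=p+j_r(q-p)/2^b$. Its children then receive $(p_0,p_1]$ and $(p_1,p_2]$.

The precisions on any root-to-leaf path must sum to at most $B$. A *transcript* $\alpha=(\alpha_1,\dots,\alpha_L)$ is a sequence of actions that obeys this budget. The set of transcripts is the same for all leaves and packets.

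**Rewards:** The reward $\rho(x,i,\alpha,c)$ is $1$ if token $c$ occurs in $xx$ within the interval that $\alpha$ gives to leaf $i$. Otherwise it is $d$.

**Policies:** A *plan* assigns an action to every internal node, within the budget. A *policy* $Q$ chooses each action at random, as a function of the node and the actions above it. In particular, it does not know which leaf below will be examined. Write $Q(\alpha\mid i)$ for the probability of transcript $\alpha$ on the path to $i$. The *score* of $Q$ at $i$ is

$$Z=\sum_\alpha Q(\alpha\mid i)\,\rho(x,i,\alpha,c_i)\in[d,1].$$

### 3.2 Finding Nested Alignments

Define

$$S=2^{4B+4L}=N^{O(\log2R)},\qquad J=\lceil32(\log S)/\Delta\rceil=O(R\log2R).$$

**Lemma 3.1.** (Normal Packets) *If $x$ is normal, then for every shift and every policy, a uniformly random leaf has $Z\ge\sqrt d$ with probability at most $10d^{1/4}<1/4$.*

**Lemma 3.2.** (Exploits) *(a) There is a policy $\pi$, depending only on earlier actions, that gives every transcript probability at least $1/S$. Hence there are at most $S$ transcripts.*

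*(b) For each exploit $x$ and each shift, one can fix a* canonical *plan so that the following holds. If $\rho^*$ is its reward for token $c_i$ at leaf $i$, then $\mathbb E\log(1/\rho^*)\le\Delta/16$ over a uniform shift and leaf.*

These lemmas suggest a way to recognize exploits. Reweighting the transcripts by their rewards multiplies the probability of the canonical transcript by $\rho^*/Z$. That probability starts at $1/S$ or more and cannot exceed $1$. So the score cannot stay small through $J$ rounds of reweighting.

The difficulty is that the reweighted distribution depends on the leaf. It is no longer a policy, and Lemma 3.1 does not apply to it. Section 4 repairs this using other tokens of the signature. Section 5 repairs it using other exploits.

## 4 General Adversarial Model

### 4.1 Learning Model

The adversary fixes a signature and presents exploits and normal packets in any order. The algorithm predicts each label and is then told the correct one. We count false positives and false negatives together.

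### 4.2 Results

All proofs are in the appendices. Our first result bounds the damage an adaptive adversary can do.

**Theorem 4.1.** (Upper Bound) *For some $J=O(R\log2R)$ and $t=\binom{\lceil\log N\rceil+J}{J}$, there is a deterministic algorithm that makes at most $7t\log N$ mistakes on every sequence and uses time $N^{O(t)}$ per packet.*

When $d\le N^{-\varepsilon}$, the number $J$ is constant. The mistakes are then polylogarithmic and the time is quasi-polynomial. In general, $\log t=O(R(\log\log N)^2)$. The next theorem shows that exponential growth in $R$ is necessary, even with unlimited time.

**Theorem 4.2.** (Lower Bound) *Let $d\le1/\log N$ and $R\ge27$. For some signature length, every deterministic algorithm can be forced to make at least $2^{\lfloor R/27\rfloor}\log(1/d)$ mistakes. Every randomized algorithm can be forced to make half as many in expectation.*

The algorithm of Theorem 4.1 is a linear separator over quasi-polynomially many fixed attributes, with constant margin. A better choice of attributes cannot bring this down to a polynomial.

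**Theorem 4.3.** (Fixed Attributes) *For some constant $R$ and infinitely many $N$, the following holds. Let $\phi_1,\dots,\phi_M$ be any functions from packets to $[-1,1]$. Suppose that every signature has a separator $w_0+\sum_{j\ge1}w_j\phi_j$, with $\sum_{j\ge1}|w_j|\le1$, that is at least $\gamma$ on all exploits and at most $-\gamma$ on all normal packets. Then $M/\gamma\ge N^{\Omega(\log N)}$.*

### 4.3 Practical Implications

At overlap-ratio $1/2$, Winnow learns a conjunction with $O(\log N)$ mistakes. For ordered signatures, applying Theorem 4.2 with $d=1/\log N$ shows that every constant overlap-ratio allows $N^{\Omega(1/\log\log N)}$ mistakes. A gap that protects unordered signatures can therefore fail to protect ordered ones.

The hard signatures take one token from each of $n$ disjoint sets of equal size, as in the reflecting-set model of [24]. The bound holds even if the algorithm is told these sets and their order.

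## 5 Exploiting the Training Pool

### 5.1 Learning Model

The algorithm now receives a labelled pool of $P\ge2$ packets and outputs a classifier. To measure error on future traffic, we let the adversary choose any distribution on exploits and normal packets. The pool and the future packets are drawn from it independently. This covers a worm with an arbitrary polymorphic engine whose copies are generated independently.

### 5.2 Results

**Theorem 5.1.** (Polynomial Time) *For some $\kappa=2^{O(R\log^22R)}$, there is a deterministic algorithm that takes any pool and outputs a classifier that is correct on all of it. Training and evaluation take time $(NP)^\kappa$. Under every distribution, a pool of size*

$$P=\tilde O\big((\kappa\log N+\log(1/\delta))/\epsilon\big)$$

*gives error at most $\epsilon$ with probability at least $1-\delta$.*

The idea is that many exploits can share the cost of identifying a leaf and its token. Reveal their canonical transcripts together, one level at a time. The total cost of not knowing the leaf and token in advance is at most the length of their description. Divided among enough exploits, this cost is small. So the transcripts of a few *reference* exploits, revealed only up to the current level, are almost as useful as the leaf itself. There are few possible transcripts, so the algorithm can try them all.

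The pool does not have to come from a single worm.

**Corollary 5.2.** (Many Signatures) *Suppose there are up to $N$ unknown signatures, each exploit matches at least one of them, and each normal packet has overlap at most $d$ with all of them. For every fixed $R$, this class can be learned under every distribution in time polynomial in $N$, $1/\epsilon$ and $\log(1/\delta)$.*

Our last result concerns the growth of the exponent $\kappa$.

**Theorem 5.3.** (Computational Limits) *Let $h\ge1$ and $D=2^h$, and let $k\ge36h^2$ be prime. Put $N=k^{9h}$ and $d=k^{-1/2}$, so that $R=18h$. Suppose ordered signatures with these parameters can be learned to error $1/4$, with probability $3/4$, in time $\tau$ including evaluation. Then in time $\tau N^{O(1)}$ one can:*

*(a) learn the predicate "$s(u)$ is a square modulo $k$", for an unknown polynomial $s$ of degree less than $D$, to the same accuracy under any distribution on $u$;*

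*(b) distinguish learning-with-errors samples from uniform ones with constant advantage, in dimension $D$ with modulus $k$ and errors of magnitude at most $k/8$.*

### 5.3 Practical Implications

The predicate in (a) is the higher-degree Legendre pseudorandom function [11, 22]. The known classical attacks take time $k^{\Omega(D)}$ [8]. If such time is necessary for each fixed $D$, then the exponent in Theorem 5.1 must be $2^{\Omega(R)}$. Under this assumption, no single polynomial covers all values of $R$, and Theorem 5.1 determines the logarithm of the exponent up to a factor $O(\log^22R)$.

Part (b) gives a weaker conclusion from a more standard assumption. Suppose learning with errors [21], with modulus about $D^2$, takes time $2^{D^{\Omega(1)}}$. Then even quasi-polynomial time is impossible at some $d=2^{-\Theta(\sqrt{\log N})}$, and hence at every constant overlap-ratio.

These results are asymptotic. The constants are very large, and the algorithms are not meant for deployment.

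## 6 Related Work

The overlap-ratio, and the question of how it interacts with representation, come from Venkataraman, Blum and Song [24]. Token-subsequence signatures come from Polygraph [20].

In learning theory, ordered signatures are called shuffle ideals. Angluin, Aspnes, Eisenstat and Kontorovich [5] proved them hard to learn in general and gave an algorithm for the uniform distribution. Chen [9] handled i.i.d. and Markovian strings. DiCicco and Reichman [13] studied sample complexity, and Mousawi, San Pietro and Zilles [19] studied learning from queries. Attias et al. [6] proved hardness for regular expressions. The efficient algorithms in this literature rely on a special distribution or on queries, whereas Theorem 5.1 assumes only the gap.

The proof of Theorem 4.1 classifies a packet after reading few tokens of the signature. Its closest relative is the work of Andoni, Krauthgamer and Onak [3], who approximate edit distance within a polynomial factor using polylogarithmically many queries to one string. Their guarantee does not apply here, since a long packet is far from the signature in edit distance whether or not it matches. Andoni et al. [4] estimate long increasing subsequences from few samples, also using recursive interval decompositions. Theorem 4.3 shows that sampling the signature in this way cannot by itself give a polynomial-size separator with large margin.

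We use several known techniques. Reweighting a policy by its reward goes back to Dayan and Hinton [12], and lazy evaluation of policy updates on a tree appears in Zhang and Jaillet [25]. Building attributes from examples is in the spirit of Balcan and Blum [7], and the sharing argument uses the standard code-length bound for a Bayesian mixture. Theorems 4.2 and 5.3 encode the sum-check protocol [18] for inner products [1]. Earlier work turned such protocols into hard LCS instances [2, 10]. The correlation bound in Theorem 4.3 adapts the pattern matrix method [23].

## 7 Conclusion

A polynomial gap makes ordered signatures learnable in polynomial time under every distribution. Under a cryptographic assumption, no weaker gap does. Against an adaptive adversary, the same gap reduces the number of mistakes to a polylogarithm. We have not obtained polynomial time in that adaptive model, and Theorem 4.3 shows that it would take more than a large-margin separator over fixed attributes.

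## References

[1] S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. In *STOC*, 2008.

[2] A. Abboud, A. Rubinstein, and R. Williams. Distributed PCP theorems for hardness of approximation in P. In *FOCS*, 2017.

[3] A. Andoni, R. Krauthgamer, and K. Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. In *FOCS*, 2010.

[4] A. Andoni, N. S. Nosatzki, S. Sinha, and C. Stein. Estimating the longest increasing subsequence in nearly optimal time. In *FOCS*, 2022.

[5] D. Angluin, J. Aspnes, S. Eisenstat, and A. Kontorovich. On the learnability of shuffle ideals. *JMLR*, 14:1513–1531, 2013.

[6] I. Attias, L. Reyzin, N. Srebro, and G. Vardi. On the hardness of learning regular expressions. arXiv:2510.04834, 2025.

[7] M.-F. Balcan and A. Blum. On a theory of learning with similarity functions. In *ICML*, 2006.

[8] W. Beullens, T. Beyne, A. Udovenko, and G. Vitto. Cryptanalysis of the Legendre PRF and generalizations. *IACR Transactions on Symmetric Cryptology*, 2020.

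[9] D. Chen. Learning shuffle ideals under restricted distributions. In *NIPS*, 2014.

[10] L. Chen, S. Goldwasser, K. Lyu, G. Rothblum, and A. Rubinstein. Fine-grained complexity meets IP = PSPACE. In *SODA*, 2019.

[11] I. Damgård. On the randomness of Legendre and Jacobi sequences. In *CRYPTO*, 1988.

[12] P. Dayan and G. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 9(2), 1997.

[13] M. DiCicco and D. Reichman. The learning and communication complexity of subsequence containment. arXiv:2112.13399.

[14] S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 21, 1995.

[15] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2), 1995.

[16] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

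[17] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2), 1994.

[18] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *JACM*, 39(4), 1992.

[19] S. M. Mousawi, P. San Pietro, and S. Zilles. Learning shuffle ideals with membership queries and contrastive examples. arXiv:2609.32820, 2026.

[20] J. Newsome, B. Karp, and D. Song. Polygraph: Automatically generating signatures for polymorphic worms. In *IEEE Symposium on Security and Privacy*, 2005.

[21] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. In *STOC*, 2005.

[22] A. Russell and I. Shparlinski. Classical and quantum function reconstruction via character evaluation. *Journal of Complexity*, 20, 2004.

[23] A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40(6), 2011.

[24] S. Venkataraman, A. Blum, and D. Song. Limits of learning-based signature generation with adversaries. In *NDSS*, 2008.

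[25] J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392, 2025.

## A Proofs for Section 3

### A.1 Proof for Lemma 3.1

*Proof.* Sampling actions from the root downward turns the policy into a random plan, and $Z$ is the expected reward at leaf $i$.

Under any plan, the intervals of the leaves are disjoint and ordered from left to right. So the leaves with reward $1$ spell a common subsequence of $\sigma\sigma$ and $xx$. Along this subsequence, the pair (copy of $\sigma$, copy of $x$) changes at most twice. Its length is therefore at most $3dn$.

Since $1+\eta/2\le2^\eta$ and $\eta L\le\Delta/4$,

$$n<n_{L+1}\le(2+\eta)^{L+1}\le3\cdot2^L\,2^{\eta L}\le3\cdot2^Ld^{-1/4}.$$

Hence $\mathbb E_iZ\le d+3dn/2^L\le10d^{3/4}$. Markov's inequality gives the claim, and $10d^{1/4}\le10/64$. □

### A.2 Proof for Lemma 3.2

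*Proof.* (a) Give each action of precision $b$ the weight $2^{-4b-4}$. There are at most $2^{3b+3}$ such actions, so the weights sum to at most $1$. Let $\pi$ choose among the actions allowed by the remaining budget, in proportion to their weights. Every transcript then has probability at least $2^{-4B-4L}$.

(b) Fix an increasing map $f$ from positions of $\sigma$ to matching positions of $x$. Extend it by $f(z+n)=f(z)+N$. We first build a plan that ignores the budget. It maintains the invariant that each node's interval contains the $f$-images of its positions.

Consider an internal node with interval $(p,q]$. Let its left child own positions $z_1,\dots,z_2$ and its right child own $z_3,\dots,z_4$. Put

$$G=f(z_3)-f(z_2),\qquad E=f(z_4)-f(z_1),$$

so that $1\le G\le E<q-p$. Take the least $b$ with $(q-p)/2^b\le G$. Then

$$b\le1+\log(q-p)-\log G.\tag{1}$$

Among the points $p+j(q-p)/2^b$, let $p_0$ be the largest below $f(z_1)$, let $p_1$ lie in $[f(z_2),f(z_3))$, and let $p_2$ be the smallest that is at least $f(z_4)$. This preserves the invariant. Each child's interval has length at most $E+G\le2E$.

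For $1\le r\le n$, let $\psi(r)$ be the average of $\log(f(z+r)-f(z))$ over $z=1,\dots,n$. This function is nondecreasing and takes values in $[0,\log N]$. Put $u_\ell=\psi(g_\ell+1)$ for $1\le\ell\le L$, and $u_\ell=\log N$ for $\ell>L$.

Under a uniform shift, each position owned by a fixed node is uniform modulo $n$. A node of height $\ell$ therefore has $\mathbb E\log G=u_\ell$. If $\ell<L$, the bound $2E$ at its parent gives

$$\mathbb E\log(q-p)\le1+\psi(n_{\ell+1}-1)\le1+u_{\ell+\lambda+2}.$$

The last step uses $g_{\ell+\lambda+2}+1>\eta\,n_{\ell+\lambda+1}\ge n_{\ell+1}$. The bound $1+u_{\ell+\lambda+2}$ also holds at the root, where $q-p=2N$.

By (1), the expected total precision on the path to any leaf is at most

$$\sum_{\ell=1}^L(2+u_{\ell+\lambda+2}-u_\ell)\le2L+(\lambda+2)\log N\le B/16 .$$

The canonical plan follows this plan until an action would exceed the budget. At that node and below, it uses a fixed action of precision $0$. By Markov's inequality, this affects a random leaf with probability at most $1/16$. An unaffected leaf has reward $1$, and every leaf has reward at least $2^{-\Delta}$. □

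### A.3 Other Values of $d$

If $d\le2^{-24}$, round $d$ up to a power of two. This changes $R$ by at most a constant factor.

If $d>2^{-24}$, then $R>(\log N)/24$. With suitable constants, $t\ge N$ in Theorem 4.1 and $\kappa\ge N^2$ in Theorem 5.1. There are at most $N^n$ signatures. The first theorem then follows from the halving algorithm [16], and the second from exhaustive search and the union bound.

## B Proofs for Section 4

### B.1 Proof for Theorem 4.1

*Proof.* We first build a random test that reads at most $t$ tokens of $\sigma$ and errs with probability at most $1/4$ on each packet. We then learn those tokens.

**The policies.** Fix $x$ and choose a uniform shift. For each internal node $u$ and each $0\le j<J$, choose an independent uniform leaf $i_j(u)$ below $u$. Let $Q_0=\pi$.

Let $i$ be a leaf below $u$, and let $\xi$ be a sequence of actions above $u$. Write $V_j^i(u,\xi)$ for the expected reward for $c_i$ at $i$, when play continues from $(u,\xi)$ under $Q_j$. Write $u^i$ for the child of $u$ toward $i$. With $i=i_j(u)$, define

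$$Q_{j+1}(a\mid u,\xi)=Q_j(a\mid u,\xi)\,\frac{V_j^i(u^i,\xi a)}{V_j^i(u,\xi)} .\tag{2}$$

These numbers are positive and sum to $1$ over $a$, so $Q_{j+1}$ is a policy. Let $Z_j$ be the score of $Q_j$ at $i_j(\mathrm{root})$. The test chooses $j$ uniformly and accepts if $Z_j\ge\sqrt d$.

**Normal packets.** The leaf $i_j(\mathrm{root})$ is independent of $Q_j$ and the shift. By Lemma 3.1, the test accepts with probability at most $1/4$.

**Exploits.** Let $a_u$ be the canonical action at $u$, and $\xi_u$ the canonical actions above it. For a fresh uniform leaf $i$, put

$$\Phi_j=\mathbb E\sum_{u\text{ above }i}\log\frac1{Q_j(a_u\mid u,\xi_u)} .$$

Then $\Phi_0\le\log S$ and $\Phi_J\ge0$.

Given that $i$ lies below $u$, both $i$ and $i_j(u)$ are uniform below $u$ and independent of $Q_j$. We may therefore replace $i_j(u)$ by $i$ in each term obtained from (2). The sum then telescopes:

$$\Phi_j-\Phi_{j+1}=\mathbb E\sum_{u\text{ above }i}\log\frac{V_j^i(u^i,\xi_ua_u)}{V_j^i(u,\xi_u)}=\mathbb E\log\frac1{Z_j}-\mathbb E\log\frac1{\rho^*}.$$

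Sum over $j$ and apply Lemma 3.2. For uniform $j$,

$$\mathbb E\log(1/Z_j)\le(\log S)/J+\Delta/16\le\Delta/8 .$$

Rejection requires $\log(1/Z_j)>\Delta/2$. By Markov's inequality, this has probability at most $1/4$.

**Tokens read.** Let $T_j(\ell)$ bound the number of sampled leaves needed to compute $Q_j$, for all $\xi$, at a node of height $\ell$. Formula (2) needs one leaf and the values of $Q_j$ on the path down to it. So $T_0=0$ and

$$T_{j+1}(\ell)\le1+\sum_{\ell'=1}^\ell T_j(\ell').$$

Induction gives $T_j(\ell)\le\binom{\ell+j}j$. The leaves that determine $Q_{j+1}$ at the root also determine $Z_j$. The test thus reads at most $t$ tokens, at positions that depend on neither $x$ nor $\sigma$.

Its randomness is a uniform element $\omega$ of a set $\Omega$ of size $nJ2^{Lt}$. In exact arithmetic, each round increases bit lengths by a factor $S^{O(1)}$. The test therefore runs in time $tS^{O(J)}\le N^{O(t)}$.

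**Learning.** We apply weighted majority [17]. Create an expert for each $\omega\in\Omega$ and each guess of the $t$ tokens read, with initial weight $1$. Predict by weighted vote. After each mistake, halve the weights of the experts that were wrong.

After $m$ mistakes the total weight is at most $|\Omega|N^t(3/4)^m$. On each packet, at most a quarter of the $|\Omega|$ experts with correct guesses are wrong. By convexity, their total weight is at least $|\Omega|2^{-m/4}$. Hence

$$m\le\frac{t\log N}{\log(4/3)-1/4}\le7t\log N.\qquad\square$$

### B.2 Constructing Hard Packets

The lower bounds use two operations.

**AND.** Given signatures of equal length and one packet for each, rename the tokens so that different pairs use disjoint alphabets. Concatenate the signatures, and concatenate the packets in the same order. The new overlap is the average of the old overlaps.

**OR with $T$ copies.** Given one signature $\sigma$ and packets $x_1,\dots,x_w$, make $T$ copies over disjoint alphabets, marked by superscripts. Put

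$$\sigma'=\sigma^1\cdots\sigma^T,\qquad x'=(x_1^1\cdots x_1^T)\cdots(x_w^1\cdots x_w^T).$$

If some $x_j$ matches $\sigma$, then $x'$ matches $\sigma'$. In every case,

$$\mathrm{ov}(\sigma',x')\le(1+w/T)\max_j\mathrm{ov}(\sigma,x_j).\tag{3}$$

To see this, follow a common subsequence of $\sigma'$ and $x'$. Both the superscript and the subscript are nondecreasing, so fewer than $T+w$ pairs occur. The tokens belonging to one pair form a common subsequence of $\sigma$ and some $x_j$.

**Lemma B.1.** *Let $h\ge1$ and let $k\ge36h^2$ be prime. For $s,y\in\mathbb F_k^{2^h}$ and $U\subseteq\mathbb F_k$, one can construct a signature $\sigma(s)$ and a packet $x(y,U)$ in time $k^{O(h)}$. Their lengths and common alphabet have size at most $k^{9h}$. If $\langle s,y\rangle\in U$, the packet matches the signature. Otherwise its overlap is at most $k^{-1/2}$.*

*Proof.* Keep $k$ fixed and recurse on the dimension. In dimension $1$, the signature is the single token $s$, and the packet lists all $c$ with $cy\in U$.

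In higher dimension, split $s$ into halves $s_0,s_1$ and put $s[r]=(1-r)s_0+rs_1$. Define $y[r]$ likewise. The polynomial $g^*(r)=\langle s[r],y[r]\rangle$ has degree at most $2$, and $g^*(0)+g^*(1)=\langle s,y\rangle$.

For each polynomial $g$ of degree at most $2$ with $g(0)+g(1)\in U$, take the AND over $r\in\mathbb F_k$ of the pairs

$$\sigma(s[r]),\qquad x(y[r],\{g(r)\}).$$

The resulting signature does not depend on $g$. Take the OR of these at most $k^3$ packets, with $T=k^4$ copies.

If $\langle s,y\rangle\in U$, the option $g^*$ matches. Otherwise every option differs from $g^*$, and so agrees with it on at most two values of $r$. By (3), the largest overlap $d_\ell$ of a non-matching pair in dimension $2^\ell$ satisfies $d_0=0$ and

$$d_\ell\le(1+1/k)(d_{\ell-1}+2/k).$$

Thus $d_h\le(2h/k)(1+1/k)^h\le6h/k\le k^{-1/2}$.

The signature has length $k^{5h}$, and each of its positions has its own set of $k$ tokens. The packet has length at most $k^{8h+1}$. □

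### B.3 Proof for Theorem 4.2

*Proof.* Let $h=\lfloor R/27\rfloor$, and choose a prime $k\in[d^{-2},2d^{-2}]$. Then $6h\le\log N\le1/d\le\sqrt k$. Also $k^{9h}\le d^{-27h}\le N$ and $k^{-1/2}\le d$. So every packet from Lemma B.1 is an exploit or normal.

Let $r=\lfloor\log k\rfloor\ge\log(1/d)$, and restrict the coordinates of $s$ to $\{0,\dots,2^r-1\}$. Let $U_b$ be the set of these values whose $b$th bit is $1$. Present $x(e_j,U_b)$ for every unit vector $e_j$ and every bit position $b$.

The labels are exactly the $2^hr$ bits of $s$. Against a deterministic algorithm, the adversary can choose them so that every prediction is wrong. Against a randomized algorithm, a uniform $s$ makes each prediction wrong with probability $1/2$. □

### B.4 Proof for Theorem 4.3

*Proof.* Let $h$ be large. A Hamming ball of radius $h/10$ in $\mathbb F_2^h$ has at most $2^{0.47h}$ points. By the Gilbert–Varshamov bound, there is a linear code $C$ of dimension $\lfloor h/2\rfloor$ whose dual has distance greater than $h/10$. By counting, some vector $e$ is at distance greater than $h/10$ from $C$.

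Take a binary tree of height $h$. A *sharing* of $z\in\mathbb F_2^h$ chooses a bit $r_u$ at each internal node $u$. If $u$ has depth $\ell-1$, it passes $r_u$ to its left child and $r_u+z_\ell$ to its right child. The sharing assigns to each leaf the $h$ bits passed along its path.

Let $k=2^{3h}$. A *key* $c$ assigns a token $c_i\in[k]$ to each leaf $i$. A *table* $y$ assigns a word $y(i,c')\in\mathbb F_2^h$ to each leaf $i$ and token $c'$. Write $y[c]=(y(i,c_i))_i$.

**The strings.** Fix $z\in C$. We define a pair of strings for each node and each word $v$ whose length is the depth of that node.

- At leaf $i$, the signature is $c_i$, and the packet lists all $c'$ with $y(i,c')=v$.
- At depth $\ell-1$, for each bit $r$, take the AND of the left child with word $(v,r)$ and the right child with word $(v,r+z_\ell)$. Then take the OR over $r$, with $100$ copies.

Finally, take the OR of the root pairs over $z\in C$, with $2^h$ copies. The signature depends only on $c$, and the packet $x(y)$ only on $y$. All sizes are at most $N=2^{Ah}$, for a constant $A$.

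If $y[c]$ is a sharing of a word of $C$, the packet matches. Suppose instead that it is a sharing of some $z'\in C+e$. A node whose word $v$ disagrees with this sharing has overlap $0$. At each level with $z_\ell\ne z'_\ell$, either choice of $r$ gives one child a wrong word. By (3), the overlap is at most

$$2\cdot1.02^h\cdot2^{-h/10}\le2^{-h/20}.$$

So the packet is normal for $R=20A$.

**The correlations.** For each key $c$, define two distributions on tables. In the first, $y[c]$ is a uniform sharing of a uniform word of $C$. In the second, the word is uniform in $C+e$. In both, the other entries are independent and uniform. The difference of their densities relative to the uniform distribution has the form $\Psi(y[c])$, where $\mathbb E|\Psi|\le2$.

For a set $I$ of leaves, let $\Psi_I$ be the conditional expectation of $\Psi$ given the words at $I$. The paths to $I$ branch at no more than $|I|$ nodes, and at any other node the one visible bit is uniform. So the distribution of these words depends on at most $|I|$ coordinates of $z$. Any $h/10$ or fewer coordinates are uniform in both $C$ and $C+e$. Hence $\Psi_I=0$ when $|I|\le h/10$. In every case $\mathbb E|\Psi_I|\le2$, and so $\mathbb E\Psi_I^2\le4\cdot2^{h|I|}$.

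If keys $c$ and $c'$ agree exactly on $I$, then $\mathbb E_y\Psi(y[c])\Psi(y[c'])=\mathbb E\Psi_I^2$. Two uniform keys agree on exactly $j$ leaves with probability at most $(2^h/k)^j=2^{-2hj}$. Therefore

$$\mathbb E_{c,c'}\big|\mathbb E_y\Psi(y[c])\Psi(y[c'])\big|\le4\sum_{j>h/10}2^{-hj}\le8\cdot2^{-h^2/10}.$$

Fix an attribute $\phi$, and let $s_c$ be the sign of $\mathbb E_y\phi(x(y))\Psi(y[c])$. By Cauchy–Schwarz,

$$\mathbb E_c\big|\mathbb E_y\phi(x(y))\Psi(y[c])\big|=\mathbb E_y\big[\phi(x(y))\,\mathbb E_cs_c\Psi(y[c])\big]\le3\cdot2^{-h^2/20}.$$

For each $c$, the means of its separator under the two distributions differ by at least $2\gamma$. So the means of some $\phi_j$ differ by at least $2\gamma$ in absolute value. Summing over $j$ and averaging over $c$ gives $2\gamma\le3M2^{-h^2/20}$. □

## C Proofs for Section 5

### C.1 Proof for Theorem 5.1

A *predictor with $K$ references* takes a packet $x$, reference packets $y=(y_1,\dots,y_K)$, and transcripts $\beta=(\beta^1,\dots,\beta^K)$. It returns a positive distribution on transcripts of the form

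$$Q(\alpha\mid x,y,\beta)=\prod_{\ell=1}^LQ(\alpha_\ell\mid x,y,\alpha_{<\ell},\beta_{\le\ell}).$$

Here each factor is a distribution on the next action. When choosing its $\ell$th action, the predictor sees only the first $\ell$ actions of each reference.

Suppose the references are exploits, and supply the predictor with the actions of their canonical plans. The actions $\beta_{\le\ell}$ are then determined by the current node. So the predictor becomes a policy for $x$, whether or not $x$ is an exploit.

Fix any distribution $\mathcal D$ on exploits. Draw $x,y_1,\dots,y_K$ independently from $\mathcal D$, along with a uniform shift and a uniform leaf $i$. Let $\alpha^*$ and $\beta^*$ be the canonical transcripts of $x$ and $y$ on the path to $i$. Let $Z$ be the score of the resulting policy at $i$. Define

$$\operatorname{len}(Q)=\mathbb E\log\frac1{Q(\alpha^*\mid x,y,\beta^*)},\qquad\operatorname{loss}(Q)=\mathbb E\log\frac1Z .$$

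**Lemma C.1.** *From a predictor $Q$ with $K$ references, one can construct $H=(K+1)J$ predictors $Q^{(1)},\dots,Q^{(H)}$, each with $K+H-1$ references. The construction does not depend on $\sigma$ or $\mathcal D$, and*

$$\frac1H\sum_{v=1}^H\operatorname{len}(Q^{(v)})\le\operatorname{len}(Q)-\operatorname{loss}(Q)+\frac\Delta{16}+\frac{\log S}J .$$

*Proof.* Fix packets $y_1,\dots,y_K$ and $z_1,\dots,z_H$. A *guess* $F=(i,\beta,c)$ consists of a leaf, $K$ transcripts and a token. There are at most $2^LS^KN\le S^{K+1}$ guesses. For each guess, define

$$p_F(\alpha\mid z)=\frac{Q(\alpha\mid z,y,\beta)\,\rho(z,i,\alpha,c)}{Z_F(z)},$$

where $Z_F(z)$ is the normalizing constant. Averaging over a uniform guess gives a positive distribution on $H$-tuples of transcripts:

$$\mu(\alpha^1,\dots,\alpha^H)=\mathbb E_F\prod_{v=1}^Hp_F(\alpha^v\mid z_v).$$

List the actions level by level:

$$\alpha^1_1,\dots,\alpha^H_1,\ \alpha^1_2,\dots,\alpha^H_2,\ \dots,\ \alpha^1_L,\dots,\alpha^H_L .$$

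The predictor $Q^{(v)}$ treats $z_v$ as its packet, and treats $y$ and the other $z$'s as references. It chooses $\alpha^v_\ell$ from its conditional distribution under $\mu$, given all earlier entries of the list. This uses no reference action beyond level $\ell$, so $Q^{(v)}$ is a predictor. By the chain rule, with the conditioning suppressed,

$$\prod_{v=1}^HQ^{(v)}(\alpha^v)=\mu(\alpha^1,\dots,\alpha^H).$$

Now draw all the packets independently from $\mathcal D$, along with a uniform shift and leaf $i$. Let $\alpha^v$ be the canonical transcript of $z_v$. Keeping only the guess $F^*=(i,\beta^*,c_i)$ in the mixture gives

$$\sum_v\log\frac1{Q^{(v)}(\alpha^v)}\le(K+1)\log S+\sum_v\log\frac{Z_{F^*}(z_v)}{Q(\alpha^v\mid z_v,y,\beta^*)\,\rho(z_v,i,\alpha^v,c_i)} .$$

The left side has expectation $\sum_v\operatorname{len}(Q^{(v)})$. The quantity $Z_{F^*}(z_v)$ is the score of $Q$ on $z_v$. So by Lemma 3.2, each summand on the right has expectation at most $\operatorname{len}(Q)-\operatorname{loss}(Q)+\Delta/16$. Divide by $H$. □

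*Proof of Theorem 5.1.* **The tests.** Start with $Q_0=\pi$, which has no references. A sequence of indices $v_1,\dots,v_j$ defines predictors $Q_r=Q_{r-1}^{(v_r)}$ for $r\le j$. Each step multiplies $K+1$ by at most $J+1$. So for $j\le J$, the predictor $Q_j$ has fewer than $\bar K=(J+1)^J$ references.

A *test* consists of such a sequence with $j<J$, reference exploits $y$ from the pool, and a guess $(i,\beta,c)$. It accepts $x$ if

$$\sum_\alpha Q_j(\alpha\mid x,y,\beta)\,\rho(x,i,\alpha,c)\ge\sqrt d .$$

A test is described by at most $\bar K$ pool packets and $O(\bar K\log S)$ further bits.

For given packets, the table of $Q_{r+1}$ is computed from at most $\bar K$ tables of $Q_r$, using $S^{O(\bar K)}$ arithmetic operations. This step increases bit lengths by a factor of at most $S^{O(\bar K)}$. So a test can be evaluated exactly in time $S^{O(\bar KJ)}$.

**Some test is always good.** If the pool has no exploits, output the constant classifier. Otherwise, put any positive weights on the pool, and let $\mathcal D$ be the induced distribution on its exploits. At each of $J$ steps, choose the index $v$ that minimizes $\operatorname{len}$.

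Since $\operatorname{len}(Q_0)\le\log S$ and $\operatorname{len}(Q_J)\ge0$, Lemma C.1 gives

$$\frac1J\sum_{j<J}\operatorname{loss}(Q_j)\le\frac{2\log S}J+\frac\Delta{16}\le\frac\Delta8 .$$

Choose a random test as follows. Take $j$, the shift and the leaf uniformly, draw the references from $\mathcal D$, and use the correct guess $(i,\beta^*,c_i)$. By Markov's inequality and Lemma 3.1,

$$\Pr[\text{accepts }x\sim\mathcal D]\ge3/4,\qquad\Pr[\text{accepts }x]\le10d^{1/4}\ \text{ for each normal }x.\tag{4}$$

Its expected weighted error on the pool is at most $1/4$. Hence some test has weighted error at most $1/4$. The algorithm finds one by trying all tests, which requires no knowledge of $\sigma$.

**Boosting.** Give each packet weight $1$. In each round, find such a test and triple the weights of the packets it misclassifies. After $T$ rounds the total weight is at most $P(3/2)^T$. A packet misclassified by at least half of the tests would have weight at least $3^{T/2}$. This is impossible for $T=\lceil5\log P\rceil$, so the majority of the tests is correct on the whole pool.

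The total time is $(PS)^{O(\bar KJ)}$. This is at most $(NP)^\kappa$ for some $\kappa=J^{O(J)}=2^{O(R\log^22R)}$.

**Future traffic.** We use the sample compression bound (see [14]). Suppose a classifier is consistent with $P$ independent examples, and is a fixed function of a sequence of at most $a\le P/2$ of them and $b$ further bits. Then, with probability at least $1-\delta$, its error is $O((a\log P+b+\log(1/\delta))/P)$.

Here $a=O(\kappa\log P)$ and $b=O(\kappa\log N\log P)$, which gives the stated pool size. □

### C.2 Proof for Corollary 5.2

*Proof.* Since $R$ is fixed, we may assume that $N$ is large enough that $d\le2^{-32}$. Then $10d^{1/4}\le\frac34d^{1/8}$. Include $L$ in the description of a test, so that signatures of all lengths are covered.

Under any weighting of the pool, one signature is matched by at least a $1/N$ fraction of the exploit weight. Let $\mathcal D$ be the distribution of those exploits. Take the conjunction of $r=\lceil16R\rceil$ independent random tests satisfying (4).

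By Jensen's inequality, this conjunction accepts a weighted random exploit with probability at least $(3/4)^r/N$. It accepts each normal packet with probability at most $(3/4)^r/N^2$. So for some fixed conjunction, the acceptance rates on the two classes differ by at least $\gamma=(3/4)^r/(2N)$.

If exploits carry a fraction $p$ of the weight, this conjunction has error at most $1/2-\gamma/2+|p-1/2|$. Hence either it or a constant classifier has error at most $1/2-\gamma/4$.

There are polynomially many conjunctions to try. Boosting [15] produces a majority of $O(\gamma^{-2}\log P)$ such classifiers that is correct on the pool. The compression bound then applies as before. □

### C.3 Proof for Theorem 5.3

*Proof.* (a) Identify $s$ with its coefficient vector, and let $U$ be the set of squares. Map an example $u$ to the packet $x((1,u,\dots,u^{D-1}),U)$. By Lemma B.1, this packet matches $\sigma(s)$ if $s(u)$ is a square, and is normal otherwise. Run the learner on these packets.

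(b) We are given samples $(y,z)$. Either $z=\langle s,y\rangle+e$ with $|e|\le k/8$, or $z$ is uniform and independent of $y$. For each sample, toss a fair coin $b\in\{0,1\}$. Let $U$ be the set of residues within distance $k/8$ of $z+b\lfloor k/2\rfloor$. Label $x(y,U)$ an exploit exactly when $b=0$.

In the first case, $\langle s,y\rangle\in U$ exactly when $b=0$. By Lemma B.1, the labels agree with $\sigma(s)$ and the gap holds. The learner then predicts a fresh label with probability at least $9/16$.

In the second case, the packet is independent of $b$, so any prediction succeeds with probability $1/2$. Running the learner for time $\tau$ and testing one fresh prediction distinguishes the two cases. □
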